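# Calibrating the restricted score test over Glivenko–Cantelli classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted score test evaluates a hypothesis about a function-valued parameter through a norm of estimated risk derivatives over a class of directions. Its multiplier bootstrap calibration requires a Donsker class. Here, we propose a bootstrap that redraws only a finite-dimensional projection of the score process and leaves the remainder at its observed value. We show that it consistently estimates the null distribution of the same statistic over every Glivenko–Cantelli class with a square-integrable envelope, even when the statistic diverges and has no Gaussian approximation. The Glivenko–Cantelli condition cannot be weakened: in Gaussian regression, no procedure estimates the null distribution without it. We also give a finite-sample error bound, and we verify our conditions for mean regression under (i) nonparametric and (ii) partially additive models.

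## 1 Introduction

Many function-valued estimands, including regression functions and treatment effect curves, minimize a population risk. A candidate value of such an estimand can be tested by asking whether the risk has derivative zero there. The restricted score test of Hudson, Carone and Shojaie (2021), hereafter HCS, estimates this derivative along each member of a class of directions and rejects when a norm of the estimates is large. Bickel et al. (2006) give an earlier construction based on score processes. The main theorem of HCS, their Theorem 1, justifies a multiplier bootstrap calibration when both the influence functions and their perturbations under nuisance estimation form Donsker classes. The recent extension by Osom et al. (2026) also assumes Donsker conditions.

These conditions exclude natural classes, such as monotone functions of two or more covariates. They cannot be removed by a better analysis of the same procedure, since weak convergence of the usual bootstrap processes characterizes Donsker classes (Giné and Zinn, 1990; van der Vaart and Wellner, 1996, Section 2.9).

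Several approaches reach beyond this setting. Gaussian approximation of suprema allows the class to grow with sample size (Chernozhukov et al., 2014; Belloni et al., 2018; Giessing, 2023). It compares the statistic with a finite Gaussian supremum, which need not exist for a Glivenko–Cantelli class. Austern and Syrgkanis (2020) treat statistics that have sufficiently stable smooth approximations. Maillard and Saumard (2026) prove bootstrap concentration inequalities for general bounded classes, but the expected supremum is then matched only up to multiplicative constants. One may also change the statistic, using a quadratic form in a growing basis (Wang et al., 2026) or a single direction learned on part of the sample (Dhawan et al., 2026). To our knowledge, no existing method recovers the null distribution of the original statistic over general Glivenko–Cantelli classes.

Here, we provide such a method, which we call the *partial multiplier bootstrap*. We regress the influence functions on finitely many basis scores, resample the fitted part, and hold the residual part fixed. The residual carries the unknown and possibly diverging location of the statistic, so this location never has to be estimated separately. Our main theorem replaces both Donsker conditions of HCS by conditions of law of large numbers type, and it continues to hold under their assumptions. We exhibit a class over which the new test has exact asymptotic level while the ordinary multiplier bootstrap has type I error tending to one for every multiplier law. We also prove that, in Gaussian regression, the null distribution can be estimated if and only if the class is Glivenko–Cantelli.

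Conditioning on an orthogonalized moment process is an idea of Andrews and Mikusheva (2016), building on Moreira (2003). They use it to eliminate a nuisance mean function when the process has a Gaussian limit, so that orthogonality gives independence. Our main technical step shows that convexity of the norm supplies the required independence when there is no limit process. We combine this step with the Efron–Stein inequality, which del Barrio and Loubes (2019) used to study fluctuations of transport costs around their unknown means. A related reduction of Gaussian suprema to finitely many shifted coordinates appears in De et al. (2024).

Section 2 describes the procedure, and Section 3 states our conditions and verifies them in two examples. Section 4 contains the main results. Section 5 treats the choice of the number of basis scores, and Section 6 discusses limitations. Proofs are in the Supplementary material.

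## 2 Overview of the proposed calibration

### 2.1 Preliminaries

We observe independent $Z_1,\ldots,Z_n$ with law $P_0$. We write $P_n$ for the empirical distribution and $\mathbb G_n:=n^{1/2}(P_n-P_0)$. The parameter $\theta_0$ minimizes a risk $R_0$, whose Gâteaux derivative at $\theta_*$ along $h$ is $\dot R_{0,\theta_*}(h)$. This derivative vanishes under $H_0:\theta_0=\theta_*$. Given an estimator $\dot R_{n,\theta_*}$, a class $\mathcal H$ of directions and a norm $\Omega$, the restricted score statistic is
$$T_n:=\Omega(S_n),\qquad S_n:=n^{1/2}\dot R_{n,\theta_*}.$$

We regard $\mathcal H$ as a measurable space and write $\|x\|:=\sup_{h\in\mathcal H}|x(h)|$. We assume that all processes are jointly measurable and that suprema over $\mathcal H$ can be restricted to a countable subset. This is automatic for countable $\mathcal H$. The Euclidean norm is $|\cdot|$ and the $L_2(P_0)$ norm is $\|\cdot\|_2$.

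Let $\mathcal O$ be the set of functionals
$$\Omega(x)=\sup_{j\ge1}\{\ell_j(x)+c_j\},\qquad \ell_j(x)=\int x\,d\nu_j, \tag{1}$$
where the $\nu_j$ are signed measures on $\mathcal H$ of total variation at most one and $\sup_jc_j<\infty$. Up to scaling, $\mathcal O$ contains the supremum and separable $L_2(Q)$ norms of HCS, with bounded weights and finite $Q$. Each $\Omega\in\mathcal O$ is convex and 1-Lipschitz, and $\Omega(\cdot+b)\in\mathcal O$ for every bounded measurable $b$.

We write $\mathcal L$ for a law, and $\mathcal L(\cdot\mid Z)$ for a law given the data. Laws are compared in the bounded Lipschitz distance $d(\mu,\nu):=\sup_g|\int g\,d(\mu-\nu)|$, where $g$ ranges over 1-Lipschitz functions bounded by one.

### 2.2 Working examples

We use the two examples of HCS, allowing $X$ to be multivariate. In nonparametric mean regression, $\theta_0(x)=E_0(Y\mid X=x)$. With $e:=Y-\theta_*(X)$, the derivative estimator is, up to a constant factor,
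$$\dot R_{n,\theta_*}(h)=P_n\{e\,h(X)\}.$$

In the partially additive model, $E_0(Y\mid X,W)=\theta_0(X)+f_0(W)$. Given estimators $\hat f$ of $f_0$ and $\hat\mu_h$ of $\mu_h(w):=E_0\{h(X)\mid W=w\}$, the derivative estimator is
$$\dot R_{n,\theta_*}(h)=P_n\big[\{Y-\theta_*(X)-\hat f(W)\}\{h(X)-\hat\mu_h(W)\}\big].$$

### 2.3 General resampling strategy

Fix basis directions $\eta_1,\eta_2,\ldots$, which need not lie in $\mathcal H$. Let $\hat\phi(\cdot\,;h)$ and $\hat u_j$ be estimated influence functions for the directions $h$ and $\eta_j$. For an integer $k$, put $\hat u:=(\hat u_1,\ldots,\hat u_k)^\top$ and $\hat A:=(S_n(\eta_1),\ldots,S_n(\eta_k))^\top$. Compute the least squares coefficients
$$\hat\beta(h):=(P_n\hat u\hat u^\top)^{-1}P_n\{\hat u\,\hat\phi(\cdot\,;h)\},$$
using the Moore–Penrose inverse if necessary.

Let the multipliers $\xi_{m,i}$ be independent and identically distributed with mean zero and variance one, and independent of the data. For $m=1,\ldots,M$, define
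$$S_{m,n}(h):=S_n(h)+\hat\beta(h)^\top\Big\{n^{-1/2}\sum_{i=1}^n\xi_{m,i}\hat u(Z_i)-\hat A\Big\},\qquad T_{m,n}:=\Omega(S_{m,n}). \tag{2}$$

In the first example, $\hat\phi(\cdot\,;h)=eh$ and $\hat u_j=e\eta_j$. If $\Pi$ is the hat matrix of the regression on $\hat u$, then
$$S_{m,n}(h)=n^{-1/2}\sum_{i=1}^nw_{m,i}\,\hat\phi(Z_i;h),\qquad w_m:=\Pi\xi_m+(I-\Pi)\mathbf 1. \tag{3}$$
The procedure is thus a multiplier bootstrap with projected multipliers. The choice $\Pi=I$ gives the ordinary one.

## 3 Conditions on the derivative estimator

### 3.1 Asymptotic linearity without a limit process

We allow the influence function $\phi_n(z;h)$ to depend on $n$, which accommodates nuisance estimators trained on an independent sample. We take $P_0\phi_n(\cdot\,;h)=0$ and define
$$F_n(z):=\|\phi_n(z;\cdot)\|,\qquad \gamma_n:=E_0\|P_n\phi_n\|.$$
Let $u_1,u_2,\ldots$ be linearly independent, mean-zero elements of $L_2(P_0)$. We impose the following conditions under $H_0$.

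**(A1)** There are nonrandom bounded functions $b_n$ such that $\|S_n-\mathbb G_n\phi_n-b_n\|=o_P(1)$. For each $j$, $S_n(\eta_j)=\mathbb G_nu_j+o_P(1)$.

**(A2)** Either (i) $\gamma_n\to0$ and $\{F_n^2\}$ is uniformly integrable, or (ii) $\phi_n=\phi$ is fixed and $\{\phi(\cdot\,;h):h\in\mathcal H\}$ is $P_0$-Donsker.

**(A3)** $\|P_n(\hat\phi-\phi_n)^2\|=o_P(1)$, and $P_n(\hat u_j-u_j)^2=o_P(1)$ for each $j$.

For a fixed class, (A2)(i) says that the class is Glivenko–Cantelli and has a square-integrable envelope. We include (A2)(ii) only because a Donsker class need not have such an envelope. The bias $b_n$ is unrestricted and may diverge.

The quality of the basis is measured by
$$\sigma_{n,k}:=\sup_{h\in\mathcal H}\inf_{\beta\in\mathbb R^k}\Big\|\phi_n(\cdot\,;h)-\sum_{j\le k}\beta_ju_j\Big\|_2,\qquad \sigma_k:=\limsup_{n\to\infty}\sigma_{n,k}.$$

**Lemma 1.**

*(a) If $\phi_n=\phi$ is fixed and (A2) holds, then $\{\phi(\cdot\,;h):h\in\mathcal H\}$ is totally bounded in $L_2(P_0)$. Hence $\sigma_k\to0$ whenever this class lies in the closed span of the $u_j$.*

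*(b) Under $H_0$, the assumptions of Lemma 1 and Theorem 1 of HCS imply (A1)–(A3), for any basis directions in $\mathcal H$ with linearly independent influence functions.*

By part (a), a basis with $\sigma_k\to0$ can always be found within a fixed class. If the span of the class is finite-dimensional, we read $k\to\infty$ as using the whole basis.

### 3.2 Working examples

Write $\mathcal R_n(g):=E\|n^{-1}\sum_i\varepsilon_ig(Z_i;\cdot)\|$ for the Rademacher average of a class $g$.

#### 3.2.1 Example 1: nonparametric mean regression

Suppose that $\mathcal H$ is Glivenko–Cantelli for the law of $X$, with an integrable envelope $H$ such that $eH\in L_2(P_0)$. Take $\hat\phi=\phi=eh$ and $\hat u_j=u_j=e\eta_j$, where the $e\eta_j$ are linearly independent in $L_2(P_0)$ and their closed span contains every $eh$. Conditions (A1) and (A3) hold with no remainder. By symmetrization and contraction, for every $c>0$,
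$$\gamma_n\le2\mathcal R_n(eh)\le 2c\,\mathcal R_n(h)+2E_0\{|e|H(X)\,1(|e|>c)\}.$$
Letting $n$ and then $c$ tend to infinity gives (A2)(i), and Lemma 1 gives $\sigma_k\to0$. The errors may be skewed and heteroscedastic.

#### 3.2.2 Example 2: partially additive mean regression

Let $\mathcal H$ be a Glivenko–Cantelli class bounded by one that contains the $\eta_j$. Suppose that $e:=Y-\theta_*(X)-f_0(W)$ is square-integrable. We train $\hat f$ and $\hat\mu_h$ on an independent sample and condition on that sample. Assume $|\hat\mu_h|\le1$ and
$$\|\hat f-f_0\|_2\to0,\qquad P_0\sup_h|\hat\mu_h-\mu_h|\to0,\qquad \|\hat f-f_0\|_2\,\|\hat\mu_{\eta_j}-\mu_{\eta_j}\|_2=o(n^{-1/2})\ \text{ for each }j.$$

Set $\phi:=e(h-\mu_h)$, $\hat\phi:=(e+f_0-\hat f)(h-\hat\mu_h)$ and $\phi_n:=\hat\phi-P_0\hat\phi$. Let $u_j$ and $\hat u_j$ be the values of $\phi$ and $\hat\phi$ at $\eta_j$. Then $S_n=\mathbb G_n\phi_n+b_n$ exactly, with
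$$b_n(h)=n^{1/2}P_0\{(f_0-\hat f)(\mu_h-\hat\mu_h)\}.$$
Moreover, $\|\hat\phi-\phi\|\le2|\hat f-f_0|+|e|\sup_h|\hat\mu_h-\mu_h|$, which tends to zero in $L_2(P_0)$. Jensen's inequality gives $\mathcal R_n(\mu_h)\le\mathcal R_n(h)$, so $\phi$ is Glivenko–Cantelli by the truncation used in Example 1.

Since $b_n(\eta_j)\to0$, conditions (A1)–(A3) follow, and $\sigma_k$ equals its value for $\phi$. The rate condition is needed only for one basis direction at a time, whereas HCS impose rates uniformly over $\mathcal H$.

## 4 Properties of the partial multiplier bootstrap

### 4.1 Null distribution of the test statistic

Outside Donsker classes, $T_n$ need not converge in distribution. We therefore compare the bootstrap law with the exact law of $T_n$, through
$$\Delta_{n,k}:=\sup_{\Omega\in\mathcal O}E_0\,d\{\mathcal L(T_{1,n}\mid Z),\,\mathcal L(T_n)\}.$$
Neither law is centered or rescaled.

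**Theorem 1.** *Suppose that $H_0$ and (A1)–(A3) hold.*

*(a) For every fixed $k$ and $M$, the distance $d$ from $\mathcal L(T_n,T_{1,n},\ldots,T_{M,n})$ to the set of exchangeable laws tends to zero, uniformly over $\Omega\in\mathcal O$.*

*(b) For every fixed $k$,*
$$\limsup_{n\to\infty}\Delta_{n,k}\le2\sigma_k.$$

*(c) If $\sigma_k\to0$, there is a sequence $\bar k_n\to\infty$ such that $\Delta_{n,k_n}\to0$ whenever $k_n\to\infty$ and $k_n\le\bar k_n$.*

Part (a) yields valid tests for any $k$, and parts (b) and (c) recover the entire null distribution as $k$ grows. Because the result is uniform over $\mathcal O$, bounded weights and subclasses of $\mathcal H$ may be chosen arbitrarily from an independent sample, and need not converge.

### 4.2 Type I error and power

For a tolerance $\tau\ge0$, define the p-value
$$\rho_\tau:=\frac{1+\#\{m\le M:T_{m,n}\ge T_n-\tau\}}{M+1}.$$

**Corollary 1.** *Under the conditions of Theorem 1, fix $k$, $M$ and $\alpha\in(0,1)$.*

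*(a) For every $\tau>0$, $\limsup_n\sup_{\Omega\in\mathcal O}P_0(\rho_\tau\le\alpha)\le\alpha$.*

*(b) Let $\Omega(x)=\sup_hV(h)|x(h)|$ with $0\le V\le1$. Suppose that $V(h)\|\phi_n(\cdot\,;h)\|_2\ge c$ for all $h$ and $n$, where $c>\sigma_k$. Then*
$$P_0(\rho_0\le\alpha)\to\frac{\lfloor\alpha(M+1)\rfloor}{M+1},$$
*and*
$$\lim_{\tau\downarrow0}\limsup_{n\to\infty}\sup_tP_0(|T_n-t|\le\tau)=0. \tag{4}$$

When $\sigma_k\to0$, part (b) applies for large $k$ to any class with variances bounded away from zero. This includes standardized classes and, in Example 1, classes of $\pm1$-valued directions.

To describe power, let $\bar F_n(t):=P_0(T_n\ge t)$ and $\hat F_n(t):=P(T_{1,n}\ge t\mid Z)$. The oracle test knows the null distribution and rejects when $\bar F_n(T_n)\le\alpha$.

**Corollary 2.** *Suppose that $\Delta_{n,k_n}\to0$ and that (4) holds. Then $\sup_t|\hat F_n(t)-\bar F_n(t)|=o_P(1)$, and $\hat F_n(T_n)$ is asymptotically uniform under $P_0$. The test that rejects when $\hat F_n(T_n)\le\alpha$ agrees with the oracle test with probability tending to one, under $P_0$ and under every sequence of alternatives contiguous to $P_0^n$.*

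In the setting of HCS, with a continuous limit law, their test also agrees with the oracle test. The new calibration therefore loses no local power there.

In Example 1, the test is also consistent against any fixed alternative that satisfies the assumptions of Section 3.2.1 and has $\Omega(\dot R_{0,\theta_*})>0$, provided that $\Omega$ is a norm, $k_n\to\infty$ and $k_n=o(n)$. To see this, let $\hat s_k(h)$ be the root mean squared residual from regressing $eh$ on $\hat u$. By (3) and the Cauchy–Schwarz inequality,
$$n^{-1/2}\|S_{m,n}\|\le\|\hat s_k\|+n^{-1/2}|\Pi\xi_m|\,(P_ne^2H^2)^{1/2}.$$
The last term is $O_P\{(k/n)^{1/2}\}$. The first is nonincreasing in $k$. For fixed $k$, Lemma 2 below bounds it by its population counterpart plus $o_P(1)$, and that counterpart vanishes as $k\to\infty$ by total boundedness. Thus $T_{m,n}=o_P(n^{1/2})$, whereas $n^{-1/2}T_n\to\Omega(\dot R_{0,\theta_*})$.

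### 4.3 Failure of the ordinary multiplier bootstrap

The next result shows that changing the law of the multipliers is no substitute for (2).

**Proposition 1.** *In Example 1, let $P_0(X=j)\propto1/(j\log^2j)$ for integers $j\ge2$. Let $e$ be independent of $X$, with mean zero, finite variance and a law that is not symmetric. Let $\mathcal H$ consist of the $\pm1$-valued functions that equal one outside a finite set, and let $\Omega=\|\cdot\|$. For every multiplier law with mean zero and variance one, the ordinary multiplier bootstrap test has type I error tending to one. In contrast, Theorem 1 and Corollary 1(b) apply with $\eta_j=1_{\{j+1\}}$ and every $k\ge 1$.*

### 4.4 Necessity of the Glivenko–Cantelli condition

We now ask whether a different procedure could handle larger classes. The answer is negative, even when the only unknown is a variance.

**Theorem 2.** *In Example 1, let the law of $X$ be known and let $\mathcal H$ have a square-integrable envelope. For $s\in[1,2]$, let $P_s$ be the null distribution under which $e\sim N(0,s^2)$ independently of $X$. Take $T_n=\|S_n\|$. The following are equivalent.*

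*(i) The class $\mathcal H$ is Glivenko–Cantelli for the law of $X$.*

*(ii) There is an estimator $\hat\nu_n$ such that $d\{\hat\nu_n,\mathcal L_s(T_n)\}\to0$ in $P_s$-probability for every $s\in[1,2]$.*

## 5 Implementation and choice of the basis size

Each bootstrap draw requires one least squares projection and one evaluation of $\Omega$. Confidence regions follow by test inversion, with (2) recomputed at each candidate $\theta_*$. By Corollary 1, any fixed $k$ gives a valid test. The following bound shows how fast $k$ may grow when the scores are bounded and contain no estimated nuisance.

**Theorem 3.** *Suppose that $S_n=\mathbb G_n\phi_n$, $\hat A=\mathbb G_nu$, $\hat\phi=\phi_n$ and $\hat u=u:=(u_1,\ldots,u_k)^\top$, and that the multipliers are standard normal. If $|\phi_n|\le1$ and $u^\top(P_0uu^\top)^{-1}u\le K^2$, then for all $n$ and $k$,*
$$\Delta_{n,k}\le2\sigma_{n,k}+C\{K^3(\gamma_n+n^{-1/2})\}^{1/2},$$
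*where $C$ is a universal constant.*

As an illustration, consider Example 1 with $X$ uniform on $[0,1]^p$, $p\ge2$, $|e|\le1$ and $E_0(e^2\mid X)\ge v>0$. Let $\mathcal H$ consist of the monotone functions that equal $1$ on a finite union of upper orthants with rational corners and $-1$ elsewhere. Its $L_2$ entropy at radius $\epsilon$ is at least of order $\epsilon^{-2(p-1)}$, so the influence functions are not Donsker, by Sudakov's criterion (see Dudley, 1999).

Take as basis the indicators of $k=q^p$ congruent cubes, so that we may set $K^2=k/v$. A function in $\mathcal H$ is nonconstant on the interior of at most one cube in each diagonal chain of cubes, and hence on at most $pq^{p-1}$ cubes. This gives $\sigma_{n,k}^2\le p/q$. Summing over the cubes of any such partition also gives $\gamma_n\le p/q+2(q^p/n)^{1/2}$, and optimizing over $q$ yields $\gamma_n=O(n^{-1/(p+2)})$. Therefore
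$$\Delta_{n,k}=O\big(k^{-1/(2p)}+k^{3/4}n^{-1/(2p+4)}\big).$$
Corollary 1(b), applied with one fixed fine partition, gives (4). The test thus matches the oracle whenever $k\to\infty$ and $k=o(n^{2/(3p+6)})$.

## 6 Discussion

We have shown that the restricted score test can be calibrated under a uniform law of large numbers, and that in Gaussian regression this is exactly the range in which its null distribution can be estimated. Theorem 2 concerns estimation of that distribution. It does not exclude valid conditional tests over larger classes under further structure, such as symmetric errors.

Some limitations remain. Unlike the ordinary multiplier bootstrap, our procedure uses the hypothesized value of the derivative, so it estimates the law of the statistic only under the null. The distance $d$ measures error on a fixed scale. When (4) fails we guarantee validity only with a positive tolerance, and for growing classes of that kind Gaussian approximation can give finer information. Outside the Donsker case, we have not treated weights or classes estimated from the same sample. Finally, we have not studied the procedure numerically.

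## References

Andrews, I. and Mikusheva, A. (2016). Conditional inference with a functional nuisance parameter. *Econometrica* 84.

Austern, M. and Syrgkanis, V. (2020). Asymptotics of the empirical bootstrap method beyond asymptotic normality. arXiv:2011.11248.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Wei, Y. (2018). Uniformly valid post-regularization confidence regions for many functional parameters in Z-estimation framework. *Ann. Statist.* 46.

Bickel, P., Ritov, Y. and Stoker, T. (2006). Tailor-made tests for goodness of fit to semiparametric hypotheses. *Ann. Statist.* 34.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

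De, A., Nadimpalli, S., O'Donnell, R. and Servedio, R. (2024). Sparsifying suprema of Gaussian processes. arXiv preprint.

del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* 47.

Dhawan, A., Guo, F. R. and Shah, R. (2026). The debiased score test: hunt-and-test for semiparametric hypotheses. arXiv:2607.28861.

Dudley, R. (1999). *Uniform Central Limit Theorems*. Cambridge University Press.

Giessing, A. (2023). Gaussian and bootstrap approximations for suprema of empirical processes. arXiv:2309.01307.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* 18.

Hudson, A., Carone, M. and Shojaie, A. (2021). Inference on function-valued parameters using a restricted score test. arXiv:2105.06646.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

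Maillard, G. and Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.

Moreira, M. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71.

Osom, A., Shojaie, A. and Hudson, A. (2026). A general nonparametric framework for testing hypotheses about function-valued parameters. arXiv:2604.20045.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, R., Osom, A. and Zhang, B. (2026). Generalized projection tests for function-valued parameters with applications to testing structural causal assumptions. arXiv:2603.13681.

## Supplementary material

### PART I: Technical lemmas

We abbreviate $P_0$ to $P$, write $P(f;B):=P(f1_B)$, and cite van der Vaart and Wellner (1996) as VW. We use the following standard facts.

**(F1) Symmetrization and contraction** (VW, Section 2.3; Ledoux and Talagrand, 1991, Theorems 4.4 and 4.12). We have
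$$E\|(P_n-P)g\|\le2\mathcal R_n(g),\qquad \mathcal R_n(g)\le2E\|(P_n-P)g\|+n^{-1/2}\|Pg\|.$$
If $|w|\le c$, then $\mathcal R_n(wg)\le c\mathcal R_n(g)$. If $q$ is $c$-Lipschitz with $q(0)=0$, then $\mathcal R_n(q\circ g)\le2c\mathcal R_n(g)$.

**(F2) Donsker classes** (VW, Section 2.1 and Lemma 2.10.14). A Donsker class $g$ with $\|Pg\|<\infty$ is totally bounded in $L_2(P)$ and satisfies $\|(P_n-P)g^2\|=o_P(1)$.

**(F3) Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). If $T^{(i)}$ is obtained from a square-integrable statistic $T$ by replacing $Z_i$ with an independent copy, then $\operatorname{Var}T\le\sum_iE(T-T^{(i)})_+^2$.

**Lemma 2.** *If the class $g$ has envelope $G\in L_2(P)$, then for every $c>0$,*
$$E\|(P_n-P)g^2\|\le8c\,\mathcal R_n(g)+2P(G^2;G>c).$$

**Proof of Lemma 2.** Apply (F1) to the $2c$-Lipschitz map $t\mapsto\min(t^2,c^2)$. The remaining part of $g^2$ lies between $0$ and $G^21(G>c)$. ∎

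Call $\Omega$ *finite* if (1) is a maximum of finitely many terms. In that case, let $\ell_x$ be the linear part of the first term that attains the maximum at $x$. Then
$$\ell_y(x-y)\le\Omega(x)-\Omega(y)\le\ell_x(x-y). \tag{5}$$
This inequality is the usual starting point for concentration of suprema. Part (b) of the next lemma uses it to show that one observation has an almost linear effect, with an error governed by the Glivenko–Cantelli rate.

**Lemma 3.** *Let $g$ be a mean-zero class with envelope $G\in L_2(P)$. Write $g_i:=g(Z_i;\cdot)$, $x:=\mathbb G_ng$ and $y:=x-n^{-1/2}g_1$.*

*(a) For $\Omega\in\mathcal O$, $\operatorname{Var}\Omega(x)\le E\|P_ng^2\|+\|Pg^2\|\le 2PG^2$.*

*(b) For finite $\Omega$, the variable $D:=n^{1/2}\{\Omega(x)-\Omega(y)\}-\ell_y(g_1)$ satisfies $0\le D\le2G(Z_1)$ and $ED\le E\|P_ng\|$.*

**Proof of Lemma 3.** For (a), dominated convergence reduces the claim to finite $\Omega$. Let $g_i'$ be an independent copy of $g_i$. By (F3) and (5),
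$$\operatorname{Var}\Omega(x)\le n^{-1}\sum_iE\{\ell_x(g_i)-\ell_x(g_i')\}^2.$$
The cross terms vanish because $g_i'$ has mean zero and is independent of the sample. The claim follows from $(\int g\,d\nu)^2\le\int g^2d|\nu|$.

For (b), inequality (5) gives $0\le D\le\ell_x(g_1)-\ell_y(g_1)$. Since $y$ is independent of $Z_1$, we have $E\ell_y(g_1)=0$. Since $x$ is symmetric in the observations, $E\ell_x(g_1)=E\ell_x(P_ng)\le E\|P_ng\|$. ∎

We next fix notation for the projection. Let $\phi$ be a mean-zero class with envelope $F\in L_2(P)$. Let $\psi$ take values in $\mathbb R^k$, with $P\psi=0$ and $P\psi\psi^\top=I$. Define
$$(La)(h):=a^\top P\{\psi\,\phi(\cdot\,;h)\},\qquad \zeta:=\phi-L\psi,\qquad A:=\mathbb G_n\psi,\qquad U:=\mathbb G_n\zeta,$$
so that $\mathbb G_n\phi=U+LA$. With $\bar\sigma^2:=\|P\phi^2\|$, the Cauchy–Schwarz inequality gives $\|La\|\le\bar\sigma|a|$. Set
$$N:=F+\bar\sigma|\psi|,\qquad \gamma':=E\|P_n\phi\|+\bar\sigma(k/n)^{1/2}.$$
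Let $\Xi\sim N(0,I_k)$ be independent of the data.

The following lemma replaces $A$ by $\Xi$ while leaving $U$ unchanged. Its proof uses Slepian interpolation with a leave-one-out expansion, as in Chernozhukov et al. (2013). Here, only $k$ coordinates are interpolated, and Lemma 3(b) takes the place of a smooth approximation to the maximum.

**Lemma 4.** *Let $\Omega_0,\ldots,\Omega_M\in\mathcal O$. Let $\chi\in C^2(\mathbb R^{M+1})$ be bounded, with $\sum_m\sup|\partial_m\chi|\le1$ and $\sum_{l,m}\sup|\partial_l\partial_m\chi|\le1/\tau$. Put*
$$\Gamma(a):=\chi\{\Omega_0(U+La),\Omega_1(U),\ldots,\Omega_M(U)\}.$$
*Then, for every $K>0$,*
$$\begin{aligned}\tfrac12|E\Gamma(A)-E\Gamma(\Xi)|\le{}&Kk^{1/2}\gamma'+2P(|\psi|N;|\psi|>K)+P\Big\{|\psi|\min\Big(2N,\frac{N^2}{\tau n^{1/2}}\Big)\Big\}\\&+(k/n)^{1/2}(\bar\sigma+PN\log n).\end{aligned} \tag{6}$$

**Proof of Lemma 4.** By bounded convergence, we may take each $\Omega_m$ to be finite. For $t\in[0,\pi/2]$, let $G_t:=\Gamma(A\cos t+\Xi\sin t)$ and $J(t):=EG_t$. The function $J$ is $\bar\sigma k^{1/2}$-Lipschitz. Conditioning on the data and differentiating the $N(A\cos t,I\sin^2t)$ density gives, for $t>0$,
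$$J'(t)=\cot t\;E\{(|\Xi|^2-k)G_t\}-E(A^\top\Xi\;G_t). \tag{7}$$
Derivative and expectation may be interchanged because the conditional derivative is bounded by $\bar\sigma(|A|+k^{1/2})$.

A superscript minus denotes a quantity computed after deleting the first summand from both $A$ and $U$, keeping the factor $n^{-1/2}$. Write $\psi_1:=\psi(Z_1)$ and $N_1:=N(Z_1)$. By symmetry in the observations, and because $G_t^-$ does not involve $Z_1$,
$$E(A^\top\Xi\;G_t)=E\{\psi_1^\top\Xi\;n^{1/2}(G_t-G_t^-)\}. \tag{8}$$

Let $\lambda_0:=\cos t$, let $\lambda_m:=0$ for $m\ge1$, and put $g^m:=\phi-(1-\lambda_m)L\psi$. These mean-zero classes satisfy
$$\|g^m\|\le N,\qquad E\|P_ng^m\|\le\gamma',\qquad P\{(\psi^\top a)g^m\}=\lambda_mLa. \tag{9}$$
Given $\Xi$, argument $m$ of $\chi$ is a finite member of $\mathcal O$ evaluated at $\mathbb G_ng^m$. For $m=0$, this member is $\Omega_0(\cdot+L\Xi\sin t)$. By Lemma 3(b), restoring the first observation changes argument $m$ by
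$$n^{-1/2}\big[\ell_m^-\{g^m(Z_1)\}+D_m\big],\qquad 0\le D_m\le2N_1,\qquad E(D_m\mid\Xi)\le\gamma',$$
where $\ell_m^-$ is the maximizing linear functional after deletion. This change is at most $n^{-1/2}N_1$ in absolute value. Taylor's theorem therefore gives
$$n^{1/2}(G_t-G_t^-)=\sum_m(\partial_m\chi)^-\,\ell_m^-\{g^m(Z_1)\}+Q, \tag{10}$$
where
$$|Q|\le\sum_m\sup|\partial_m\chi|\,D_m+\min\Big(2N_1,\frac{N_1^2}{\tau n^{1/2}}\Big).$$

On the event $|\psi_1|\le K$, we use $|\psi_1^\top\Xi|\le K|\Xi|$ and the bound on $E(D_m\mid\Xi)$. On its complement, we use $D_m\le2N_1$ and $E(|\psi_1^\top\Xi|\mid Z_1)\le|\psi_1|$. It follows that $E|\psi_1^\top\Xi\;Q|\le B$, where $B$ is the sum of the first three terms on the right of (6).

Now insert the linear part of (10) into (8) and integrate over $Z_1$. By (9), only the term $m=0$ survives, and it contributes
$$\cos t\;E\{(\partial_0\chi)^-\,\ell_0^-(L\Xi)\}.$$
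A convex function on $\mathbb R^k$ is differentiable almost everywhere, with gradient equal to any subgradient. Hence, almost surely,
$$\Xi^\top\nabla_\Xi G_t^-=\sin t\,(\partial_0\chi)^-\,\ell_0^-(L\Xi).$$
By Gaussian integration by parts, the contribution equals $\cot t\,E\{(|\Xi|^2-k)G_t^-\}$. Substituting into (7), we obtain
$$|J'(t)|\le B+\cot t\,\big|E\{(|\Xi|^2-k)(G_t-G_t^-)\}\big|\le B+(2k/n)^{1/2}PN\cot t.$$

Let $t_0:=\arcsin(n^{-1/2})$. Integrate this bound over $[t_0,\pi/2]$, where $\cot t$ has integral $\tfrac12\log n$. On $[0,t_0]$, use the Lipschitz bound and $t_0\le2n^{-1/2}$. This gives (6). ∎

### PART II: Proofs of the results in the main text

**Proof of Lemma 1.** Under (A2)(ii), total boundedness is part of (F2). Under (A2)(i), apply Lemma 2 to the differences $g=\phi(\cdot\,;h)-\phi(\cdot\,;h')$, for which $\mathcal R_n(g)\le4\gamma_n$. For each $\epsilon>0$, there is then a finite sample on which the envelope is finite and $\sup_{h,h'}|(P_n-P)g^2|\le\epsilon^2$.

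For that sample, the class is bounded in the finite-dimensional space $L_2(P_n)$, so it has a finite $\epsilon$-net there. This net is a $2\epsilon$-net in $L_2(P)$. Orthogonal projections that converge pointwise on a totally bounded set converge uniformly on it, which proves (a).

For (b), Lemma 1 of HCS assumes (A2)(ii) and uniform asymptotic linearity, which gives (A1) with $b_n=0$. Their Theorem 1 takes $\hat\phi=\phi_{f_n}$ for a consistent estimator $f_n$ of a nuisance $f_0$. It assumes that the differences $\phi_f-\phi_{f_0}$ form a Donsker class for $f$ near $f_0$, and that $\|P(\phi_f-\phi_{f_0})^2\|\to0$ as $f\to f_0$. On a small enough neighborhood these differences have bounded means, so (F2) yields
$$\|P_n(\phi_{f_n}-\phi_{f_0})^2\|=\|P(\phi_{f_n}-\phi_{f_0})^2\|+o_P(1)=o_P(1).$$
This is (A3), since the basis directions lie in $\mathcal H$. ∎

**Proof of Theorem 1.** Fix $k$. When $P_n\hat u\hat u^\top$ is invertible, (2) is unchanged by applying the same invertible linear map to $\hat u$ and $\hat A$. We may thus assume that $\psi:=(u_1,\ldots,u_k)^\top$ has identity covariance. We use the notation of Part I with $\phi=\phi_n$, noting that $\bar\sigma$ is bounded in $n$ and that $\|P\zeta^2\|=\sigma_{n,k}^2$.

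For independent copies $\Xi_0,\ldots,\Xi_M$ of $\Xi$, define
$$\tilde T:=\Omega(b_n+U+LA),\qquad \tilde T_m:=\Omega(b_n+U+L\Xi_m).$$
The vector $(\tilde T_0,\ldots,\tilde T_M)$ is exchangeable. All bounds below are uniform in $\Omega$.

*Step 1: estimated quantities.* We first claim that $\|P_n\phi_n^2\|=O_P(1)$ and $\|(P_n-P)(\phi_nu_j)\|=o_P(1)$ for $j\le k$. These follow from the identity $4\phi_nu_j=(\phi_n+u_j)^2-(\phi_n-u_j)^2$, using Lemma 2 under (A2)(i) and (F2) under (A2)(ii). By (A3) and the Cauchy–Schwarz inequality, it follows that
$$P_n\hat u\hat u^\top=I+o_P(1),\qquad \sup_h\big|\hat\beta(h)-P\{\psi\,\phi_n(\cdot\,;h)\}\big|=o_P(1).$$

Let $V_m:=n^{-1/2}\sum_i\xi_{m,i}\psi(Z_i)$. Replacing $\psi$ by $\hat u$ in this sum changes it by a vector with conditional second moment $P_n|\hat u-\psi|^2=o_P(1)$. Together with (A1), this gives
$$T_n=\tilde T+o_P(1),\qquad \|S_{m,n}-(b_n+U+LV_m)\|=o_P(1).$$
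By the conditional multiplier central limit theorem (VW, Lemma 2.9.5), $\mathcal L(V_m\mid Z)$ converges weakly to $N(0,I_k)$ almost surely. The $V_m$ are conditionally independent, and $a\mapsto\Omega(b_n+U+La)$ is $\bar\sigma$-Lipschitz. Hence
$$E\,d\{\mathcal L(T_n,T_{1,n},\ldots,T_{M,n}\mid Z),\ \mathcal L(\tilde T,\tilde T_1,\ldots,\tilde T_M\mid Z)\}\to0. \tag{11}$$

*Step 2: replacing $A$ by $\Xi_0$.* We show that
$$d\{\mathcal L(\tilde T,\tilde T_1,\ldots,\tilde T_M),\ \mathcal L(\tilde T_0,\tilde T_1,\ldots,\tilde T_M)\}\to0. \tag{12}$$
Under (A2)(i), condition on $\Xi_1,\ldots,\Xi_M$ and apply Lemma 4 with $\Omega_0=\Omega(b_n+\cdot)$ and $\Omega_m=\Omega(b_n+L\Xi_m+\cdot)$. The variables $N^2$ are uniformly integrable. For fixed $K$ and $\tau$, the first, third and fourth terms of (6) therefore tend to zero. The second tends to zero as $K\to\infty$, uniformly in $n$.

Convolution with a Gaussian density approximates all bounded 1-Lipschitz functions uniformly, to any prescribed accuracy. The smoothed functions have first and second derivatives bounded in terms of $M$ and that accuracy. After rescaling they are admissible in Lemma 4, which proves (12).

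Under (A2)(ii), $(U,A)$ converges weakly to a tight Gaussian pair $(U_\infty,A_\infty)$ whose components are uncorrelated and hence independent. Thus $(U,\Xi_0)$ has the same limit. Weak convergence to a tight limit is uniform over bounded Lipschitz functions (VW, Section 1.12), so (12) holds again.

Equations (11) and (12) prove (a).

*Step 3: fluctuations of the residual process.* Let $U'$ be an independent copy of $U$. Then $\Omega(b_n+U'+L\Xi_1)$ is independent of the data and has the law of $\tilde T_0$. Consequently,
$$E\,d\{\mathcal L(\tilde T_1\mid Z),\mathcal L(\tilde T_0)\}\le E\min\big\{2,\ |\Omega(b_n+U+L\Xi_1)-\Omega(b_n+U'+L\Xi_1)|\big\}. \tag{13}$$
Under (A2)(i), condition on $\Xi_1$ and apply Lemma 3(a). The right side of (13) is at most
$$\big\{4\sigma_{n,k}^2+2E\|(P_n-P)\zeta^2\|\big\}^{1/2}, \tag{14}$$
and the expectation in (14) tends to zero by Lemma 2.

Under (A2)(ii), we may replace $(U,U')$ in (13) by two independent copies of $U_\infty$, at a uniform cost $o(1)$. The variance of a supremum of affine functions of a Gaussian process is at most the largest individual variance, by the Gaussian Poincaré inequality (Boucheron et al., 2013, Theorem 3.20). The right side of (13) is then at most $2^{1/2}\sigma_k+o(1)$.

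Combining either bound with (11) and (12) proves (b).

For (c), choose $n_1<n_2<\cdots$ such that $\Delta_{n,k}\le2\sigma_k+1/k$ for all $n\ge n_k$, and set $\bar k_n:=\max\{k:n_k\le n\}$. ∎

**Proof of Corollary 1.** For real $\tau$, let $\mathcal E_\tau$ be the set of $(t_0,\ldots,t_M)$ such that $1+\#\{m\ge1:t_m\ge t_0-\tau\}\le\alpha(M+1)$. For $\delta>0$, moving each coordinate by at most $\delta/2$ takes $\mathcal E_\tau$ into $\mathcal E_{\tau-\delta}$. Let $\tilde P$ be the law of $(\tilde T_0,\ldots,\tilde T_M)$. By (11) and (12), uniformly in $\Omega$,
$$\tilde P(\mathcal E_{\tau+\delta})-o(1)\le P(\rho_\tau\le\alpha)\le\tilde P(\mathcal E_{\tau-\delta})+o(1). \tag{15}$$
Exchangeability gives $\tilde P(\mathcal E_0)\le\alpha$, so taking $\delta=\tau$ proves (a).

For (b), fix $x$. The map $a\mapsto\Omega(x+La)$ is a supremum of affine functions with gradients $\pm V(h)P\{\psi\,\phi_n(\cdot\,;h)\}$. For large $n$, each gradient has length at least $c':=(c-\sigma_k)/2$, and so has a coordinate of magnitude at least $c'k^{-1/2}$.

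Group the affine functions by this coordinate and its sign. The map is then a maximum of at most $2k$ functions, each monotone in one coordinate with slope at least $c'k^{-1/2}$ in magnitude. Conditioning on the other coordinates of $\Xi$ gives
$$\sup_{x,t}P\{|\Omega(x+L\Xi)-t|\le\delta\}\le2k^{3/2}\delta/c'. \tag{16}$$

In particular, the $\tilde T_m$ are almost surely distinct, so $\tilde P(\mathcal E_0)=\lfloor\alpha(M+1)\rfloor/(M+1)$. Also, $|\tilde P(\mathcal E_{\pm\delta})-\tilde P(\mathcal E_0)|\le2Mk^{3/2}\delta/c'$. Taking $\tau=0$ in (15) and letting $\delta\downarrow0$ gives the limiting level. Finally, (4) follows from (16) and $d\{\mathcal L(T_n),\mathcal L(\tilde T_0)\}\to0$. ∎

**Proof of Corollary 2.** For $\tau\in(0,1]$, bracketing the indicator of a half-line between $1/\tau$-Lipschitz functions gives
$$\sup_t|\hat F_n(t)-\bar F_n(t)|\le\tau^{-1}d\{\mathcal L(T_{1,n}\mid Z),\mathcal L(T_n)\}+\sup_tP(|T_n-t|\le\tau).$$
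This proves the first claim. By (4), the largest atom of $T_n$ tends to zero, so $\bar F_n(T_n)$ is asymptotically uniform. Since $\hat F_n(T_n)-\bar F_n(T_n)=o_P(1)$, the same is true of $\hat F_n(T_n)$, and the two tests disagree with null probability tending to zero. Contiguity transfers this to the alternatives. ∎

**Proof of Proposition 1.** Write $p_j=\kappa/(j\log^2j)$ for the probabilities of $X$. Here
$$T_n=n^{-1/2}\sum_j\Big|\sum_{i:X_i=j}e_i\Big|,$$
and the ordinary bootstrap statistic $T_n^\xi$ replaces $e_i$ by $\xi_ie_i$. Centering the estimated influence function changes $T_n^\xi$ by at most $|n^{-1/2}\sum_i\xi_i|\,n^{-1/2}T_n$, which is $o_P(1)$ by (17) below.

For a nonzero, mean-zero variable $\omega$ with finite variance, let $a_\omega(\lambda)$ be the mean absolute value of a sum of a Poisson$(\lambda)$ number of copies of $\omega$. Put $m_n(\omega):=\sum_ja_\omega(np_j)$. A Poisson$(n)$ sample size differs from $n$ by at most $n^{1/2}$ in mean, and both statistics have bounded variance by Lemma 3(a). Thus
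$$T_n=n^{-1/2}m_n(e)+O_P(1),\qquad T_n^\xi=n^{-1/2}m_n(\xi e)+O_P(1).$$

We have $\lambda\exp(-\lambda)E|\omega|\le a_\omega(\lambda)\le\min\{\lambda E|\omega|,(\lambda E\omega^2)^{1/2}\}$. The indices $j\le n/\log n$ therefore contribute $O(n/\log^{3/2}n)$ to $m_n(\omega)$. For the remaining indices, $np_j\to0$ uniformly and $\sum np_j\sim\kappa n/\log n$. Hence
$$m_n(\omega)\sim\kappa E|\omega|\,n/\log n. \tag{17}$$
If $E|\xi|<1$, it follows that $m_n(e)-m_n(\xi e)$ is positive and of order $n/\log n$.

Otherwise $E|\xi|=1$, and $\xi$ is a Rademacher variable. Let $\varphi$ be the characteristic function of $e$. The identity $|x|=(2/\pi)\int_0^\infty(1-\cos tx)t^{-2}dt$ gives
$$a_e(\lambda)-a_{\xi e}(\lambda)=\frac2\pi\int_0^\infty\exp[\lambda\{\operatorname{Re}\varphi(t)-1\}]\;\frac{1-\cos\{\lambda\operatorname{Im}\varphi(t)\}}{t^2}\,dt.$$
This is positive for every $\lambda>0$, because $\operatorname{Im}\varphi$ is continuous, vanishes at zero and is not identically zero. It is also continuous in $\lambda$. The number of indices with $np_j\in[1,2]$ is of order $n/\log^2n$, so $m_n(e)-m_n(\xi e)$ is at least of that order.

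In both cases $T_n-T_n^\xi\to\infty$ in probability, so the ordinary bootstrap p-value tends to zero in probability.

Finally, (17) gives $\gamma_n=O(1/\log n)$. We also have $\|eh\|_2^2=Ee^2$ for every $h$, and $\sigma_k^2=Ee^2\,P(X>k+1)<Ee^2$. This verifies the last assertion. ∎

**Proof of Theorem 2.** Suppose that (i) holds. Section 3.2.1 and Theorem 1(c) provide a basis and a sequence $k_n$ for which $\hat\nu_n:=\mathcal L(T_{1,n}\mid Z)$ is consistent at $s=1$. Multiplying all residuals by $s$ multiplies both $T_n$ and $T_{1,n}$ by $s$, so (ii) follows.

Conversely, suppose that (ii) holds and (i) fails. Let $m_n$ be the mean of $T_n$ at $s=1$. Under $P_s$, the statistic has mean $sm_n$, and its variance is bounded uniformly in $s$ and $n$ by Lemma 3(a). By (F1) and Jensen's inequality,
$$E\sup_h|(P_n-P)h|\le2\mathcal R_n(h)\le(2\pi/n)^{1/2}m_n.$$
Since (i) fails, there is $c>0$ such that $m_n\ge cn^{1/2}$ along a subsequence, to which we restrict attention.

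By Chebyshev's inequality, there is a constant $C_0$ such that $P_s(|T_n-sm_n|>C_0)\le1/8$ for all $s$ and $n$. Put $C_1:=C_0+1$. If $d\{\hat\nu_n,\mathcal L_s(T_n)\}\le1/8$, then $\hat\nu_n$ places mass at least $3/4$ within $C_1$ of $sm_n$. Let $B_{n,s}$ be the event that the smallest median of $\hat\nu_n$ lies within $C_1$ of $sm_n$. By (ii), $\pi_n(s):=P_s(B_{n,s}^c)\to0$ for each $s$, and therefore
$$\int_1^2\pi_n(s)\,ds\to0. \tag{18}$$

Let $\delta_n:=3C_1/m_n=O(n^{-1/2})$. The events $B_{n,s}$ and $B_{n,s+\delta_n}$ are disjoint. For $s\ge1$, the squared Hellinger affinity between $N(0,s^2)$ and $N(0,(s+\delta_n)^2)$ is at least $1-\delta_n^2/2$. Le Cam's two-point inequality gives
$$\pi_n(s)+\pi_n(s+\delta_n)\ge\int\min(dP_s^n,dP_{s+\delta_n}^n)\ge\tfrac12(1-\delta_n^2/2)^n.$$
The right side is bounded away from zero. Integrating over $s\in[1,3/2]$ contradicts (18). ∎

**Proof of Theorem 3.** Put $\bar\gamma:=\gamma_n+n^{-1/2}$ and $\epsilon:=K^3\bar\gamma$. We write $\lesssim$ for inequality up to a universal constant. Since $d\le2$, we may assume $\epsilon\le1$, so that $K\le n^{1/6}$. Normalize $u$ to $\psi$ as before. Then $1\le k^{1/2}\le K$, $|\psi|\le K$, $N\le2K$ and $\gamma'\le K\bar\gamma$. We quantify the three steps in the proof of Theorem 1, with $b_n=0$ and $T_n=\tilde T$.

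For Step 1, let $\hat\Sigma:=P_n\psi\psi^\top$ and $\hat La:=P_n\{(\psi^\top a)\phi_n\}$. We have $E\|\hat\Sigma-I\|_{\rm op}^2\le K^4/n$, so the event $\|\hat\Sigma-I\|_{\rm op}>1/2$ has probability $\lesssim\epsilon$. Outside this event, represent the multiplier sum as $\hat\Sigma^{1/2}\Xi$. Then
$$S_{1,n}-U-L\Xi=(\hat L-L)(\Xi-A)+\hat L(\hat\Sigma^{-1/2}-I)\Xi-\hat L(\hat\Sigma^{-1}-I)A.$$
There we also have $\|\hat La\|\le2|a|$, and both matrix differences have norm at most $2\|\hat\Sigma-I\|_{\rm op}$. The last two terms thus have expected norm $\lesssim K^2(k/n)^{1/2}\le\epsilon$.

For the first term, let $\psi^{(j)}$ be coordinate $j$ of $\psi$ and put $\Lambda_j:=\|(P_n-P)(\phi_n\psi^{(j)})\|$. Lemma 2, applied to $\phi_n\pm\psi^{(j)}$ with $c=2K$, gives $E\Lambda_j\lesssim K\bar\gamma$. Changing one observation changes $\Lambda_j$ by at most $2K/n$, so (F3) gives $\operatorname{Var}\Lambda_j\lesssim K^2/n$. Therefore
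$$E\|(\hat L-L)(\Xi-A)\|\le\sum_{j\le k}(2E\Lambda_j^2)^{1/2}\lesssim kK\bar\gamma\le\epsilon.$$
Hence $E\,d\{\mathcal L(T_{1,n}\mid Z),\mathcal L(\tilde T_1\mid Z)\}\lesssim\epsilon$.

For Step 2, convolve a bounded 1-Lipschitz function with the $N(0,\tau^2)$ density. This changes it by at most $\tau$ and makes it admissible in Lemma 4 with $M=0$. By (6),
$$d\{\mathcal L(T_n),\mathcal L(\tilde T_0)\}\lesssim\tau+\epsilon+\epsilon/\tau+K^2n^{-1/2}\log n.$$
The last term is at most $\epsilon^{1/2}K^{1/2}n^{-1/4}\log n\lesssim\epsilon^{1/2}$. Taking $\tau=\epsilon^{1/2}$ bounds this distance by a constant multiple of $\epsilon^{1/2}$.

For Step 3, Lemma 2 with $c=2K$ gives $E\|(P_n-P)\zeta^2\|\le32K\gamma'\le32\epsilon$. The bound (14) is therefore at most $2\sigma_{n,k}+8\epsilon^{1/2}$. Adding the three bounds completes the proof. ∎
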